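# Interventional effects with flow-on in Markov feedback systems: identification and optimal rates from two randomly spaced visits

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of intervening on one mediator includes its flow-on effects on the others. Existing estimators of interventional effects capture these by classifying each other mediator as a cause or a consequence of the target. Under feedback there is no such classification. We model a binary target mediator and arbitrarily many other mediators as a stationary continuous-time Markov process. We assume no unmeasured confounding, a bounded switching rate for the target, overlap, and a bounded cumulative transient after the intervention. The other mediators may interact through any graph and at any speed.

We show that the long-run effect is identified from two visits per subject, separated by an exponentially distributed gap. When gaps are spread evenly over dyadic time scales, a one-step estimator is asymptotically normal with standard error $O(\log n/\sqrt n)$, under rate conditions on its nuisance estimators.

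We then determine how visit spacing limits accuracy, in the worst case over models with a bounded number of candidate systems and for gaps independent of the subject's data. The best error attainable with two visits has exact order $\log n/\sqrt n$. Exponential gaps give $n^{-1/4}$, up to a logarithmic factor. Visits at least a fixed time apart give no better than $1/\log n$, even with polynomially many visits. The upper bounds extend to large models through their entropy.

**Keywords:** mediation, target trial, interventional effects, feedback, panel design, multiply robust

## 1 Introduction

Cohort studies measure biomarkers partly to find pathways on which a treatment could act. A treatment aimed at one biomarker also moves those that respond to it, and this response may account for much of the benefit. Predicting it is difficult because regulatory networks contain loops. A metabolite may both provoke inflammation and be altered by it.

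Interventional effects describe hypothetical shifts in the distribution of mediators (Vansteelandt and Daniel, 2017). They can be defined through a target trial (Moreno-Betancur et al., 2021) and estimated with machine learning (Díaz et al., 2021). Chen et al. (2025) gave such an estimator for a shift in one binary mediator, including its flow-on effects on many others. Their estimand requires the other mediators to be divided into ancestors and descendants of the target. Under feedback, every such division is wrong.

Continuous-time models give interventions a meaning under feedback (Didelez, 2008; Røysland, 2012; Boeken and Mooij, 2026). Cohorts, however, record snapshots, which need not respect the graph of the underlying mechanism (Aalen et al., 2016). Equally spaced snapshots need not determine the dynamics (Singer and Spilerman, 1976). Zhang et al. (2011) treat discretely observed processes through structural nested models and additional ignorability conditions. Random spacing is known to help in estimating parametric dynamics (Duffie and Glynn, 2004; Voelkle and Oud, 2013) and scalar diffusions (Chorowski and Trabs, 2016). We know of no earlier result on how accurately snapshots determine a causal effect when the dynamics have unrestricted dimension and speed.

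We answer this question for stationary Markov systems satisfying Assumption 1 below. The table gives the worst-case error with $n$ subjects, over models containing a bounded number (at least two) of candidate systems. Gaps are independent of the subject's data.

| Visit schedule | Worst-case error |
|---|---|
| Up to polynomially many visits, at least a fixed time apart | at least of order $1/\log n$ |
| Two visits, exponential gap | between $(n\log n)^{-1/4}$ and $n^{-1/4}$ |
| Two visits, gamma gap of shape $\beta<1$ | exact order $n^{-1/(2+2\beta)}$ |
| Two visits, gaps spread evenly over dyadic scales | exact order $\log n/\sqrt n$ |
| Two visits, any gap distribution | at least of order $\log n/\sqrt n$ |

Thus two suitably spaced visits come within a logarithm of the parametric rate, and the logarithm is unavoidable. The upper bounds follow from a stability inequality whose constant depends only on the bound in Assumption 1 (Theorem 5.1). We also give a one-step estimator with standard error $O(\log n/\sqrt n)$ that needs no model for the transition law, provided its nuisance functions are estimated fast enough (Theorem 4.2).

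Several ingredients are borrowed. Moment equations for a generator sampled at exponential times are due to Duffie and Glynn (2004). Pairing a stationary density ratio with a value function is standard in off-policy evaluation (Kallus and Uehara, 2022; Liao et al., 2022), where every change of treatment is observed. Our randomised telescoping over scales resembles that of Rhee and Glynn (2015). The exponent $1/2$ in Lemma S1 is analogous to the critical exponent in Kato's (1961) comparison of a dissipative operator with its adjoint. Measuring difficulty by a Hellinger modulus follows Donoho and Liu (1991).

Section 2 describes the motivating example, and Section 3 defines and identifies the estimand. Section 4 develops the one-step estimator. Section 5 treats study design, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Motivating example: inflammation and the metabolome

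Chen et al. (2025) analysed 978 adolescents in the Longitudinal Study of Australian Children. The exposure was overweight or obesity, the outcome was high blood pressure, and the mediators were 70 metabolomic markers measured once. The target was an indicator of high inflammatory burden.

They estimated that shifting this indicator to its unexposed distribution would prevent 5 to 7 cases per 100 when flow-on effects were included, and at most about 4 when they were not. The larger estimate treats fatty acids as upstream of inflammation and lipoproteins as downstream. We ask what data would support such an estimate if influence ran in both directions. We do not reanalyse the cohort, because the answer involves a second, randomly timed measurement.

## 3 Defining interventional effects under feedback

### 3.1 Notation

Let $A\in\{a^\star,a'\}$ be the exposure, with $a'$ denoting exposed, and let $W$ be the baseline confounders. Write $g(a\mid w)=P(A=a\mid W=w)$. At time $t$, the target mediator is $M_k(t)\in\{0,1\}$. The remaining variables $X(t)$ take values in a Polish space. Put $S(t)=(M_k(t),X(t))$.

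Among exposed subjects with $W=w$, this process follows a *system* $\Sigma=(Q^0,Q^1,\lambda,b,\pi)$:

- While $M_k=m$, the process $X$ is Markov with right-continuous paths and transition function $Q^m_t$.
- The target switches from $m$ to $1-m$ at rate $\lambda(m,X(t))$, and $X$ does not jump at the switch.
- Given the path, a binary outcome measured at time $t$ has mean $b(S(t))$.
- The initial state $S(0)$ has law $\pi$.

The other mediators act on the target through $\lambda$, and the target acts on them through $Q^m$. The outcome may be a coordinate of $X$, so it too may feed back. All objects depend measurably on $w$, which we usually suppress.

A subject is seen at times $0$ and $T>0$. The gap $T$ is independent of the subject's data, and we call its law $G$ the *design*. We observe $n$ independent copies of $(W,A,T,S,S',Y)$, where $S=S(0)=(M_k,X)$, $S'=S(T)=(M_k',X')$, and $Y$ is measured at time $T$.

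In a *multiscale design*, a recorded level $\ell\in\{0,\dots,J\}$ is drawn with probabilities $p_0,\dots,p_J>0$. The gap is then exponential with mean $2^{-\ell}$. If time is measured in months, $J=5$ gives mean gaps from a month down to about a day. We write $E_j$ for expectation given $\ell=j$, $A=a'$ and $W$.

### 3.2 Hypothetical mediator intervention

Let $q(m\mid w)=P(M_k=m\mid A=a^\star,W=w)$. The intervention arm of the target trial sets $A=a'$, draws $m$ from $q(\cdot\mid W)$, and holds $M_k$ at $m$. Everything else is left to respond.

We make two causal assumptions. First, exposure is unconfounded given $W$, and consistency holds. Second, holding $M_k$ at $m$ sets $\lambda$ to zero and leaves $Q^m$ and $b$ unchanged. The second assumption excludes off-target effects and unmeasured common causes.

**Assumption 1.** There is a constant $\Lambda\ge1$ such that $g(a\mid W)\ge1/\Lambda$ for both $a$, and the following hold in every stratum for $m=0,1$.

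(a) *Bounded switching.* $\lambda\le\Lambda$.

(b) *Stationarity and overlap.* The law $\pi$ is invariant for $S(t)$. Moreover, $Q^m$ has an invariant law $\nu_m$ with $\nu_m(\cdot)\le\Lambda\,\pi(m',\cdot)$ for $m'=0,1$.

(c) *Bounded transient.* With $u(m)=\int b(m,x)\,\nu_m(dx)$, there is a function $h_m$ with $|h_m|\le\Lambda$ such that, for all $t$ and at every $x$,
$$h_m-Q^m_th_m=\int_0^t\{Q^m_sb(m,\cdot)-u(m)\}\,ds .$$

Part (c) holds if the risk under the intervention approaches $u(m)$ with integrated absolute error at most $\Lambda$ from every starting state. In that case $h_m(x)$ is the cumulative excess risk from starting at $x$. No upper bound is placed on the speed of $X$.

### 3.3 Target estimand and identification

By (c), the average risk over $[0,t]$ with $M_k$ held at $m$ is within $2\Lambda/t$ of $u(m,W)$. The long-run risk in the intervention arm is therefore
$$\theta=E\Big\{\sum_{m=0}^1q(m\mid W)\,u(m,W)\Big\}.$$
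The interventional indirect effect is $E(Y_{a'})-\theta$. Its first term is standard, so we study $\theta$.

This extends the estimands of Chen et al. (2025). Suppose that $X$ consists of ancestors $Z$, so that $Q^0=Q^1$, and that the descendants $L$ respond to $(M_k,Z)$ without delay. The observed law of $Z$ is then invariant for $Q^m$. Integrating (c) against it gives
$$u(m,w)=\iint E(Y\mid a',m,z,l,w)\,p(dl\mid a',m,z,w)\,p(dz\mid a',w).$$
Hence $\theta$ equals their $\theta_k'$, and equals their $\theta_k$ when $L$ is empty.

Under feedback, we cannot tell which subjects stayed at $m$ between their visits. We use moment equations instead. Fix $m$ and drop it from $u$ and $h$. Put
$$I=\mathbb 1\{M_k=m\},\qquad I'=\mathbb 1\{M_k'=m\},\qquad \mu=(1-2I)\lambda .$$
For bounded candidates $\tilde u$, $\tilde h$ and $\tilde\mu$, define
$$\rho_j(\tilde\mu)=2^j(I'-I)-\tilde\mu(S'),$$
$$\rho_Y(\tilde u,\tilde h,\tilde\mu)=I'(Y-\tilde u)+I'\tilde h(X')-I\tilde h(X)-\tilde\mu(S')\tilde h(X').$$

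**Theorem 3.1 (Identification).** Under Assumption 1, the equations
$$E_0\{\rho_0(\tilde\mu)\mid S\}=0,\qquad E_0\{\rho_Y(\tilde u,\tilde h,\tilde\mu)\mid S\}=0\tag{1}$$
hold at $(u,h,\mu)$. Every bounded solution has $\tilde u=u$, and $\tilde\mu=\mu$ almost everywhere. Hence two visits with an exponential gap identify $\theta$.

## 4 Estimation

### 4.1 A multiscale estimating function for $\theta$

The first equation in (1) is an instrumental variable equation, with the first visit as instrument. It can be arbitrarily ill posed when some mediators change quickly. We therefore correct its error separately at each time scale.

Let $\omega$ be the density, with respect to $\pi$, of the law that puts $M_k=m$ and $X\sim\nu_m$. Let $f_Y$ be the density, with respect to $\pi$, of the signed measure equal to
$$\{1+\lambda(m,x)\}\nu_m(dx)\ \text{ on }\{M_k=m\},\qquad -\lambda(m,x)\nu_m(dx)\ \text{ on }\{M_k\ne m\}.$$
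Both densities are bounded under Assumption 1. With $\kappa=\omega h$, define
$$f_0=\kappa,\qquad f_j(s)=\tfrac12E_{j-1}\{\kappa(S')-\kappa(S)\mid S'=s\}\quad(1\le j\le J),$$
$$\Psi_m=\frac{\mathbb 1\{\ell=0\}}{p_0}f_Y(S)\rho_Y(u,h,\mu)-\frac1{p_\ell}f_\ell(S)\rho_\ell(\mu).$$

Let $\eta$ collect $g,q,u,h,\mu,f_Y,f_0,\dots,f_J$ for both values of $m$. With $v(W)=\sum_mq(m\mid W)u(m,W)$, the estimating function is
$$\phi_\eta=v(W)+\frac{\mathbb 1\{A=a^\star\}}{g(a^\star\mid W)}\{u(M_k,W)-v(W)\}+\frac{\mathbb 1\{A=a'\}}{g(a'\mid W)}\sum_mq(m\mid W)\Psi_m .$$

For a candidate $\tilde\eta$, let $\delta_g,\delta_q,\delta_u,\delta_h,\delta_\mu$ be the $L^2$ errors of its components under the law of $(W,S)$ in the exposed. Let
$$\delta_f=\|\tilde f_Y-f_Y\|+\max_j2^{j/2}\|\tilde f_j-f_j\|.$$
Each error is summed over $m$. The scaling in $\delta_f$ reflects the bound $\|f_j\|\le C2^{-j/2}$ of Lemma S1. Candidates, together with $1/\tilde g$, are always assumed bounded by a fixed constant. Constants $C$ depend only on that bound and on $\Lambda$, unless stated otherwise.

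**Theorem 4.1 (Variance and multiple robustness).** Under Assumption 1 and a multiscale design:

(i) $E\phi_\eta=\theta$, and $\sigma^2=\operatorname{var}(\phi_\eta)\le C\sum_jp_j^{-1}$.

(ii) If each $Q^m$ is reversible with respect to $\nu_m$, then $\sigma^2\le C\sum_j2^{-j}p_j^{-1}$.

(iii) $|E\phi_{\tilde\eta}-\theta|\le C\,\mathrm{Rem}(\tilde\eta)$, where
$$\mathrm{Rem}(\tilde\eta)=\delta_g\delta_q+\delta_u(\delta_g+\delta_q)+\delta_f(\delta_u+\delta_h+\delta_\mu)+\delta_\mu(\delta_h+2^{-J/2}).$$

The bias vanishes if any of the sets $(q,u,h,\mu)$, $(g,u,h,\mu)$ or $(g,q,f,\mu)$ is correct. It is $O(2^{-J/2})$ if $(g,q,f,h)$ is correct. Part (ii) concerns only the dynamics with $M_k$ held fixed, so it still allows feedback.

### 4.2 One-step estimator for $\theta$

#### 4.2.1 Implementation

We use cross-fitting (Chernozhukov et al., 2018).

1. Split the subjects into a fixed number of folds of nearly equal size.
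2. For each fold, estimate $\eta$ from the other folds.
   - Obtain $g$ and $q$ by regression.
   - Obtain $\mu$, and then $(u,h)$, from the conditional moment equations (1), for example by the method of Newey and Powell (2003).
   - Obtain $\omega$ from $E_0\{f_Y(S)\mid S'\}=\omega(S')$ and $E_0\omega(S)=1$. Here $f_Y$ is an explicit function of $\omega$, $\lambda$ and $P(M_k=m\mid X)$.
   - Obtain the $f_j$ from the regressions that define them.
3. Evaluate $\phi_{\hat\eta}$ on each held-out fold. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the $n$ values.

#### 4.2.2 Asymptotic properties

The system, its dimension and the design may change with $n$, while $\Lambda$ stays fixed. Let $\bar\delta$ be the largest of the six errors.

**Assumption 2.** In each fold, $\mathrm{Rem}(\hat\eta)=o_P(n^{-1/2})$ and $\bar\delta^2\sum_jp_j^{-1}=o_P(1)$. Also, $2^J/\min_jp_j=o(\sqrt n)$ and $\liminf\sigma>0$.

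For example, the rate conditions hold when $p_j=1/(J+1)$, $\bar\delta=O_P(n^{-1/4-c})$ and $2^J\asymp n^{1/2-c}$, for some $c\in(0,1/4)$. They are real restrictions, particularly on $\hat\mu$. Section 5 gives error bounds that do not use them.

**Theorem 4.2.** Under Assumptions 1 and 2,
$$\sqrt n(\hat\theta-\theta)/\hat\sigma\rightsquigarrow N(0,1),\qquad \hat\sigma/\sigma\to1\text{ in probability}.$$
For $p_j=1/(J+1)$, the standard error is $O(\log n/\sqrt n)$. For $p_j\propto(j+1)^{-2}$ it is $O\{(\log n)^{3/2}/\sqrt n\}$, and it is $O(n^{-1/2})$ if each $Q^m$ is reversible.

## 5 Application to the design of cohort studies

To isolate the role of timing, we now take $W$ to be empty and observe $n$ exposed subjects. We treat $q$ as known, with $q(1)>0$. Estimating $q$ from as many unexposed subjects adds only $O(n^{-1/2})$ to the error.

### 5.1 Attainable accuracy

Write $H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. Let $\Sigma$ and $\tilde\Sigma$ be systems on the same state space.

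- Let $H_j^2$ be the squared Hellinger distance between their laws of $(S',Y)$ given $S$, under an exponential gap of mean $2^{-j}$, averaged over $S\sim\pi$.
- Let $H_G^2$ be the corresponding quantity for their laws given $(S,T)$, averaged over $\pi\otimes G$.

**Theorem 5.1 (Stability).** If both systems satisfy Assumption 1, then for every $J\ge0$,
$$|\theta(\Sigma)-\theta(\tilde\Sigma)|\le C\Big(\sum_{j=0}^JH_j+2^{-J/2}\Big),$$
where $C$ depends only on $\Lambda$.

So a fitted system that satisfies Assumption 1 and predicts the second visit well at every scale also predicts the intervention well. It need not recover the graph or the rates.

Let $\mathcal P$ be a family of systems on a common state space, all satisfying Assumption 1. A *net* is a finite subset of $\mathcal P$ that contains, for each $\Sigma\in\mathcal P$, a system within $H_G$-distance $1/n$ of $\Sigma$. A finite family is its own net.

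**Theorem 5.2 (Upper bounds).** Suppose that $\mathcal P$ has a net of size $N\ge2$. Let $\hat\Sigma$ maximise the conditional likelihood of $(S',Y)$ given $(S,T)$ over the net. Then $\sup_{\Sigma\in\mathcal P}E|\theta(\hat\Sigma)-\theta(\Sigma)|$ is at most:

(a) $C\log n\,\sqrt{(\log N)/n}$, for $n\ge2$ and the multiscale design with $J=\lceil\log_2n\rceil$ and equal $p_j$;

(b) $C_\beta\{(\log N)/n\}^{1/(2+2\beta)}$, for the gap density proportional to $t^{\beta-1}e^{-t/2}$ with $0<\beta\le1$.

For a high-dimensional example, let the $K$ mediators and the outcome be binary coordinates of a continuous-time Bayesian network (Nodelman et al., 2002). Suppose each coordinate flips at a rate of at most $n$, depending on itself and on at most $d$ other coordinates. The graph is unknown and may contain cycles. Over all such systems satisfying Assumption 1, part (a) gives error at most
$$C\log n\,\sqrt{2^dK\log(Kn)/n}.\tag{2}$$

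### 5.2 Limits on accuracy

**Theorem 5.3 (Lower bounds).** There is an absolute constant $\Lambda_0$ with the following property. In each case below, and for all large $n$, there are two finite-state systems satisfying Assumption 1 with $\Lambda=\Lambda_0$, such that every estimator has mean absolute error at least the stated amount under one of them.

(a) For any two-visit design, which may depend on $n$: $\ c\log n/\sqrt n$.

(b) For any two-visit design with $P(T\le t)\le c_0t^\beta$ for all $t>0$: $\ cn^{-1/(2+2\beta)}$ if $0<\beta<1$, and $c(n\log n)^{-1/4}$ if $\beta=1$.

(c) For any schedule independent of the data, with at most $V\ge1$ gaps per subject, each of length at least $\Delta$:
$$\min\{1/120,\ \Delta/(20\log(6nV))\}.$$

The constant $c>0$ depends only on $q(1)$ and, in (b), on $c_0$ and $\beta$. The systems in (c) have six states.

Theorems 5.2 and 5.3 give the table in Section 1. In the pairs used for (a) and (b), a short-lived state affects the switching of $M_k$ in one system but not in the other. In the pair used for (c), a fast cycle runs in opposite directions. The latter two systems have the same $\pi$ and $b$, so they also show that a single visit does not identify $\theta$.

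## 6 Discussion

In stationary Markov systems satisfying Assumption 1, a second measurement can replace the causal ordering of the mediators. How well it does so depends on its timing. Fixed waves give at best logarithmic accuracy in the worst case. Random gaps with a bounded density cannot beat $(n\log n)^{-1/4}$. Spreading the gaps evenly over time scales gives the optimal rate.

The main limitations are in the model. The measured variables must form a stationary Markov process and be recorded without error. Misclassification of $M_k$ would matter most at short gaps, where true switches are rare. The constants do not involve the dimension, but the overlap bound $\Lambda$ may itself be large when the target moves many mediators.

The lower bounds are worst-case statements, and a particular system may be easier. We prove no upper bound for fixed waves. We do not claim that the one-step estimator is semiparametrically efficient, or that the likelihood in Theorem 5.2 can be maximised quickly. Whether choosing the gap after seeing the first visit removes the logarithm remains open.

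---

# Supplementary Material

## S1 Resolvent identities (proof of Theorem 3.1)

Fix a stratum and $m$. Let $P_t$ be the transition function of $S(t)$, and let $Q_t$ be that of the process with $M_k$ frozen. Put
$$Bf(m',x)=\lambda(m',x)\{f(1-m',x)-f(m',x)\}.$$
Then $BI=\mu$, and $B(I\tilde h)=\mu\tilde h$ for any function $\tilde h$ of $x$.

Let $\bar R_\gamma=\int_0^\infty e^{-\gamma t}P_t\,dt$ and $\bar U_\gamma=\int_0^\infty e^{-\gamma t}Q_t\,dt$. Define the Markov kernels $R_j=2^j\bar R_{2^j}$ and $U_j=2^j\bar U_{2^j}$, so that $R_jf(S)=E_j\{f(S')\mid S\}$. Inner products and norms are in $L^2(\pi)$. By stationarity, $R_j$ is a contraction with adjoint $R_j^*f(S')=E_j\{f(S)\mid S'\}$.

Generate the switches by thinning a Poisson process of rate $\Lambda$. Conditioning on its first point, or on its last point, gives
$$\bar R_\gamma=\bar U_{\gamma+\Lambda}+\bar U_{\gamma+\Lambda}(\Lambda+B)\bar R_\gamma=\bar U_{\gamma+\Lambda}+\bar R_\gamma(\Lambda+B)\bar U_{\gamma+\Lambda}.$$
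Multiply by $1+\Lambda\bar U_\gamma$, on the left in the first form and on the right in the second. Since $(1+\Lambda\bar U_\gamma)\bar U_{\gamma+\Lambda}=\bar U_\gamma$, we obtain
$$R_j=U_j+2^{-j}U_jBR_j=U_j+2^{-j}R_jBU_j.\tag{S1}$$

The $R_j$ commute, and their resolvent equation reads
$$R_j-R_{j-1}=\tfrac12(1-R_{j-1})R_j.\tag{S2}$$
Summing (S2) gives, for bounded $f$ and $e$,
$$\langle f,e\rangle=\langle f,R_0e\rangle+\tfrac12\sum_{j=1}^J\langle f-R_{j-1}^*f,R_je\rangle+\langle f-R_J^*f,e\rangle.\tag{S3}$$

Let $F=Ih$. Integrating Assumption 1(c) against an exponential density gives $F=U_j\{F+2^{-j}I(b-u)\}$. Also $I=U_jI$. The second form of (S1) then yields, at every state,
$$2^j(R_jI-I)=R_j\mu,\qquad 2^j(R_jF-F)=R_j\{\mu h-I(b-u)\}.\tag{S4}$$
This shows that (1) holds at the truth. A switch occurs during a level-$j$ gap with probability at most $\Lambda2^{-j}$. Therefore
$$E_j\{\rho_j(\tilde\mu)\mid S\}=R_j(\mu-\tilde\mu)(S),\qquad E_j\{\rho_j(\tilde\mu)^2\mid S\}\le C2^j.\tag{S5}$$

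Let $\bar\nu=\delta_m\otimes\nu_m$. Since $\bar\nu U_j=\bar\nu$, the first form of (S1) gives
$$\bar\nu R_j-\bar\nu=2^{-j}\bar\nu BR_j.\tag{S6}$$
By definition $f_Y\pi=\bar\nu-\bar\nu B$, so (S6) gives $(f_Y\pi)R_0=\bar\nu$. Hence
$$\begin{aligned}E_0\{f_Y(S)\rho_Y(\tilde u,\tilde h,\tilde\mu)\}&=\bar\nu(b-\tilde u+\tilde h-\tilde\mu\tilde h)-(\bar\nu-\bar\nu B)(I\tilde h)\\&=u-\tilde u+\langle\omega\tilde h,\mu-\tilde\mu\rangle.\end{aligned}\tag{S7}$$

Now suppose that (1) holds, and put $e=\mu-\tilde\mu$. Then $R_0e=0$ by (S5), and (S2) gives $R_je=0$ for all $j$ by induction. Right-continuity gives $R_jf\to f$ for bounded continuous $f$. These functions are dense in $L^2(\pi)$ and the $R_j$ are contractions, so $R_je\to e$. Thus $e=0$, and (S7) gives $\tilde u=u$. ∎

## S2 Second-order term (proofs of Theorems 4.1 and 4.2)

**Lemma S1.** We have $E_j\{\omega(S')-\omega(S)\}^2\le C2^{-j}$ and $\|\kappa-R_j^*\kappa\|\le C2^{-j/2}$. If $Q^m$ is reversible, then $\|\kappa-R_j^*\kappa\|\le C2^{-j}$.

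*Proof.* By stationarity,
$$E_j\{f(S')-f(S)\}^2=2\langle f,f-R_jf\rangle.\tag{S8}$$
For $f=\omega$, (S6) shows that the right side equals $-2^{1-j}\bar\nu BR_j\omega$, which is at most $C2^{-j}$. For $f=F$, (S4) gives the same bound.

Both functions are bounded and $\kappa=\omega F$, so the bound also holds for $f=\kappa$. Since
$$(\kappa-R_j^*\kappa)(S')=E_j\{\kappa(S')-\kappa(S)\mid S'\},$$
Jensen's inequality proves the second claim.

Under reversibility, (S1) gives, for bounded $f$,
$$\langle\kappa,R_jf-f\rangle=\bar\nu\{(U_jF-F)f\}+2^{-j}\bar\nu(F\,U_jBR_jf).$$
Here $|U_jF-F|\le2^{-j}$. Invariance and overlap give $\bar\nu|f|\le C\|f\|$ and $\bar\nu U_j|BR_jf|\le C\|f\|$. This proves the last claim. ∎

*Proof of Theorem 4.1.* At the truth, every residual has conditional mean zero given $S$, so $E\phi_\eta=\theta$. By (S5),
$$E(\Psi_m^2\mid A=a',W)\le C\Big(p_0^{-1}+\sum_j2^j\|f_j\|^2p_j^{-1}\Big).$$
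For $j\ge1$ we have $f_j=\frac12(\kappa-R_{j-1}^*\kappa)$. Lemma S1 therefore gives (i) and (ii).

For (iii), put $e=\mu-\tilde\mu$ and $\bar\rho=E_0\{\rho_Y(\tilde u,\tilde h,\tilde\mu)\mid S\}$. Combine (S5), (S7), and (S3) with $f=\kappa$. This gives $E(\tilde\Psi_m\mid A=a',W)=u-\tilde u+r_m$, where
$$r_m=\langle\omega(\tilde h-h),e\rangle+\langle\kappa-R_J^*\kappa,e\rangle+\langle\tilde f_Y-f_Y,\bar\rho\rangle-\sum_j\langle\tilde f_j-f_j,R_je\rangle.$$
Because $\bar\rho$ vanishes at the truth, $\|\bar\rho\|\le C(|\tilde u-u|+\|\tilde h-h\|+\|e\|)$. Lemma S1 and the Cauchy–Schwarz inequality now give
$$E|r_m|\le C\{\delta_\mu(\delta_h+2^{-J/2})+\delta_f(\delta_u+\delta_h+\delta_\mu)\}.$$
Finally, conditioning on $W$ gives
$$E\phi_{\tilde\eta}-\theta=E\sum_m\Big[\Big\{\frac{g(a^\star)}{\tilde g(a^\star)}-1\Big\}(q-\tilde q)\tilde u+\Big\{\frac{g(a')}{\tilde g(a')}\tilde q-q\Big\}(u-\tilde u)+\frac{g(a')}{\tilde g(a')}\tilde q\,r_m\Big].$$
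Another application of Cauchy–Schwarz proves (iii). ∎

*Proof of Theorem 4.2.* Condition on the training data for one fold. We have
$$\hat f_j\rho_j(\hat\mu)-f_j\rho_j(\mu)=(\hat f_j-f_j)\rho_j(\hat\mu)+f_j(S)(\mu-\hat\mu)(S').$$
By (S5) and stationarity, its second moment at level $j$, averaged over $W$, is at most $C\bar\delta^2$. The same bound holds for the change in $f_Y\rho_Y$. Using also the conditional bound on $\Psi_m^2$, we get
$$E(\phi_{\hat\eta}-\phi_\eta)^2\le C\bar\delta^2\sum_jp_j^{-1}=o_P(1).$$
Chebyshev's inequality and Theorem 4.1(iii) give
$$\hat\theta-\theta=n^{-1}\sum_i(\phi_{\eta,i}-\theta)+o_P(n^{-1/2}).$$

The summands are bounded by $C2^J/\min_jp_j=o(\sqrt n)$, and $\sigma$ is bounded below. So Lindeberg's condition holds. The same bound shows that their sample second moment has variance $o(\sigma^4)$. With the $L^2$ bound above, this gives $\hat\sigma/\sigma\to1$. The orders of the standard error follow from Theorem 4.1, because $J\le\log_2n$ for large $n$. ∎

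## S3 Proofs of Theorems 5.1 and 5.2

For laws $P,P'$ at Hellinger distance $H$ and bounded $f$, the Cauchy–Schwarz and triangle inequalities give
$$|Pf-P'f|\le H\{\|f\|_{L^2(P)}+\|f\|_{L^2(P')}\}\le H\{2\|f\|_{L^2(P)}+H\|f\|_\infty\}.\tag{S9}$$

*Proof of Theorem 5.1.* It suffices to bound $|u-\tilde u|$ for each $m$. Let $(\tilde u,\tilde h,\tilde\mu)$ belong to $\tilde\Sigma$, and let all other objects belong to $\Sigma$. Put $e=\mu-\tilde\mu$, $\tilde F=I\tilde h$ and $\tilde\kappa=\omega\tilde F$.

*Step 1.* Under $\tilde\Sigma$, the bounded residual $\rho_Y(\tilde u,\tilde h,\tilde\mu)$ has mean zero from every initial state. So (S7) and (S9) give
$$|u-\tilde u|\le CH_0+|\langle\tilde\kappa,e\rangle|.$$

*Step 2.* Given $S$, the residual $\rho_j(\tilde\mu)$ has mean $R_je$ under $\Sigma$ and mean zero under $\tilde\Sigma$. Its second moment is at most $C2^j$ under both. Apply (S9) given $S$, and recall that $e$ is bounded. This gives
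$$\|R_je\|\le C\min(1,2^{j/2}H_j).$$

*Step 3.* Let $D_j^2=E_j\{\tilde F(S')-\tilde F(S)\}^2$. By (S8), $D_j^2=2E_j\xi$, where $\xi=\tilde F(S)\{\tilde F(S)-\tilde F(S')\}$. Suppose instead that $S\sim\pi$ and $S'$ is generated by $\tilde\Sigma$. By (S4) for $\tilde\Sigma$, the mean of $\xi$ is then at most $C2^{-j}$.

The variable $\xi$ is bounded and has $L^2$ norm at most $\Lambda D_j$ under $\Sigma$. So (S9) gives
$$D_j^2\le C2^{-j}+CH_j(D_j+H_j),$$
and hence $D_j\le C(2^{-j/2}+H_j)$. Combine this with the bound for $\omega$ in Lemma S1 and apply Jensen's inequality:
$$\|\tilde\kappa-R_j^*\tilde\kappa\|\le C(2^{-j/2}+H_j).$$

*Step 4.* Apply (S3) with $f=\tilde\kappa$. In absolute value, the first term is at most $CH_0$ and the last is at most $C(2^{-J/2}+H_J)$. The $j$th term of the sum is at most
$$C(2^{-j/2}+H_{j-1})\min(1,2^{j/2}H_j)\le C(H_j+H_{j-1}).$$
Summing proves the theorem. ∎

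*Proof of Theorem 5.2.* Suppose the gap density is at least $\sum_{j\le J}p_j2^je^{-2^jt}$ for some positive numbers $p_j$. Convexity of the squared Hellinger distance gives $\sum_jp_jH_j^2\le H_G^2$. By Theorem 5.1,
$$|\theta(\Sigma)-\theta(\tilde\Sigma)|\le C\Big\{\Big(\sum_jp_j^{-1}\Big)^{1/2}H_G+2^{-J/2}\Big\}.\tag{S10}$$

Let $\Sigma^\circ$ be a net point within $1/n$ of $\Sigma$. All distances below use the initial law $\pi$ of $\Sigma$. Replacing the conditional law of $(S',Y)$ by that of $\Sigma^\circ$ changes the law of the sample by at most $n^{-1/2}$ in total variation. It therefore changes the risk by at most $n^{-1/2}$.

Under the modified law, apply Markov's inequality to the square root of the likelihood ratio. A net point at distance $H$ from $\Sigma^\circ$ has likelihood at least that of $\Sigma^\circ$ with probability at most $e^{-nH^2/2}$. A union bound shows that the expected squared distance from $\hat\Sigma$ to $\Sigma^\circ$ is at most $2(1+\log N)/n$. Hence $EH_G(\Sigma,\hat\Sigma)\le C\sqrt{(\log N)/n}$, and (S10) proves (a).

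For (b), note that $2^{(1-\beta)j}e^{-2^jt}\le Ct^{\beta-1}e^{-t/2}$. We may therefore take $p_j=c_\beta2^{-\beta(J+j)/2}$ for any $J$. Then $\sum_jp_j^{-1}\le C_\beta2^{\beta J}$. Choose $2^J\asymp(n/\log N)^{1/(1+\beta)}$. If $n<\log N$, the claim is trivial. ∎

*Proof of (2).* There are at most $(K+1)^{d(K+1)}$ graphs, each with at most $(K+1)2^{d+1}$ rates in $[0,n]$. For each graph, divide the rate vectors into cubes of side $\{2(K+1)n^2\}^{-1}$. Choose one admissible system from each cube that contains one.

Since $ET\le1$, two systems in the same cube can be coupled from any state so that they agree up to time $T$, except with probability at most $1/(2n^2)$. Thus $H_G^2\le n^{-2}$. We obtain a net with $\log N\le C2^dK\log(Kn)$. ∎

## S4 Proof of Theorem 5.3

We use Le Cam's two-point bound. If the laws of the sample are within $1/2$ in total variation, the larger of the two mean absolute errors is at least $|\theta-\tilde\theta|/4$. It suffices that the squared Hellinger distance for one subject be at most $1/(4n)$.

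### S4.1 A pair of systems related by a Doob transform

Let $\mathcal G$ generate an irreducible chain on a finite set, with invariant law $\nu$ and semigroup $Q_t$. Norms are now in $L^2(\nu)$. Let $\psi\not\equiv1$ satisfy
$$\nu\psi=1,\qquad|\psi-1|\le\tfrac12,\qquad|\mathcal G\psi|\le\tfrac12.$$
Define two systems with the same $b$, where $b(0,\cdot)=0$.

- In $\Sigma$, we take $\lambda\equiv2$. When $M_k=1$, $X$ has generator $\mathcal G$. When $M_k=0$, $X$ is redrawn from $\nu$ at rate $\varrho$.
- In $\tilde\Sigma$, we take $\tilde\lambda(1,\cdot)=2-(\mathcal G\psi)/\psi\in[1,3]$ and $\tilde\lambda(0,\cdot)=2$. When $M_k=1$, $X$ jumps from $x$ to $y$ at rate $\tilde{\mathcal G}(x,y)=\mathcal G(x,y)\psi(y)/\psi(x)$. When $M_k=0$, $X$ is redrawn from $\psi\nu$ at rate $\varrho$.

**Lemma S2.** Fix a design $G$. For large enough $\varrho$, both stationary laws are at least $\nu/5$ on each of $\{M_k=0\}$ and $\{M_k=1\}$. Moreover, the two laws of $(T,S,S',Y)$ satisfy, with an absolute constant $C$,
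$$H^2\le C\|\psi-1\|^2+C\int t^{-1}\|Q_t\psi-\psi\|^2\,G(dt).$$

*Proof.* Fix $t>0$. As $\varrho\to\infty$, with probability tending to one, every sojourn in $M_k=0$ during $[0,t]$ contains a redraw. So the transition matrices converge to those of the processes in which $X$ is redrawn at the start of each such sojourn. We first study these limits.

Direct calculation gives $\{\tilde{\mathcal G}-\tilde\lambda(1,\cdot)\}f=\psi^{-1}(\mathcal G-2)(\psi f)$. Under $\tilde\Sigma$, the probability of moving from $(1,x)$ to $(1,y)$ without a switch is therefore
$$e^{-2t}Q_t(x,y)\psi(y)/\psi(x).$$
Hence a sojourn in $M_k=1$ that starts from $\psi\nu$ ends at rate 2, and $X$ has law $\psi\nu$ given that it has not yet ended. The limiting transition matrices are positive. Their invariant laws make $M_k$ uniform and independent of $X$, with $X\sim\nu$ and $X\sim\psi\nu$ respectively.

In both limits, the probabilities that $M_k(t)$ equals 0 and 1, starting from $M_k=0$, are $k_0(t)=(1+e^{-4t})/2$ and $k_1(t)=(1-e^{-4t})/2$. Starting from $(1,x)$, let $c_{m'}(t)$ and $\tilde c_{m'}(t,x)$ be the probabilities of switching at least once and ending in $m'$. Then
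$$c_0(t)=(1-e^{-4t})/2,\qquad c_1(t)=(1-e^{-2t})^2/2.$$
The distribution functions of the first switch time differ by $\Xi_r=e^{-2r}(\psi-Q_r\psi)/\psi$. Condition on that time and integrate by parts:
$$\tilde c_{m'}-c_{m'}=k_{m'}(0)\,\Xi_t+\int_0^tk_{m'}'(t-r)\,\Xi_r\,dr .$$
The integral has norm at most $C\min(t,1)\|\psi-1\|$. Since $k_1(0)=0$, it follows that
$$\sum_{m'}\|\tilde c_{m'}-c_{m'}\|^2/c_{m'}\le C\|\psi-1\|^2+Ct^{-1}\|Q_t\psi-\psi\|^2.$$

Split the joint law of $(S,S')$ into three parts: starting in 0, starting in 1 without switching, and starting in 1 with a switch. On these parts, the density ratios of $\tilde\Sigma$ to $\Sigma$ are
$$\psi(x)\psi(y),\qquad\psi(y),\qquad\psi(x)\psi(y)\,\tilde c_{m'}(t,x)/c_{m'}(t).$$
Under $\Sigma$, both $x$ and $y$ have law $\nu$ within each part. The squared Hellinger distance is subadditive over the parts, and $(\sqrt z-1)^2\le(z-1)^2$. This proves the bound for the limits. Adding $Y$ changes nothing, because $b$ is shared.

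The state space is finite and the limiting invariant laws are unique, so the stationary laws converge as $\varrho\to\infty$. Dominated convergence in $t$ then gives both claims for large $\varrho$, after doubling $C$. ∎

To verify Assumption 1, it remains to show that the invariant law $\tilde\nu$ of $\tilde{\mathcal G}$ satisfies $\tilde\nu\le C\nu$, and to bound $h_1$ in both systems. For a finite irreducible chain we may take $h_1(x)=E_x\int_0^\tau(b-u)\,dt$, where $\tau$ is the hitting time of a fixed state. So it suffices to bound the mean hitting times of one state. We take $h_0=0$.

### S4.2 Part (a)

Let $x=(z,i)\in\{-1,1\}\times\{0,\dots,d\}$. At rate 1, the chain resets to $(z',d)$ with $z'$ uniform. For $i\ge1$, it moves from $(z,i)$ to $(z,i-1)$ at rate $2^i$. Put
$$\epsilon=2^{-d-2},\qquad\psi=1+\epsilon zi,\qquad b(1,x)=(1+z)/2.$$
Then $\nu\psi=1$, $|\psi-1|\le1/2$, and $|\mathcal G\psi|\le\epsilon(2^i+i)\le1/2$.

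*Assumption 1.* After a reset, the chain reaches level $i$ before the next reset with probability at least $\prod_{l\ge1}(1+2^{-l})^{-1}\ge e^{-1}$. Its mean stay there is $(1+2^i)^{-1}$ for $i\ge1$, and 1 for $i=0$. Hence $2^{-i}/(4e)\le\nu(z,i)\le2^{-i}$.

Under $\tilde{\mathcal G}$, the reset rate is at most 2 and the descent rate is at least $2^i/3$. Balancing the flows into and out of the levels $\ge i$ gives $\tilde\nu(z,i)\le6\cdot2^{-i}$. So $\tilde\nu\le C\nu$. Both chains jump to $(1,d)$ at rate at least $1/3$ from every other state, so $|h_1|\le3$.

*Distance.* We have $\|\psi-1\|^2\le C\epsilon^2$. Let $i_t$ be the descent chain without resets, started at $i$. Then
$$Q_t\psi-\psi=\epsilon z(e^{-t}Ei_t-i).$$
The drift of $2^{-i_t}$ is at most 1, so $E2^{-i_t}\le2^{-i}+t$. Jensen's inequality gives $i-Ei_t\le\log_2(1+2^it)$. Therefore
$$\|Q_t\psi-\psi\|^2\le C\epsilon^2\sum_i2^{-i}\{i^2(1-e^{-t})^2+\log_2^2(1+2^it)\}\le C\epsilon^2t.$$
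The last step uses the fact that the sum of $y^{-1}\log^2(1+y)$ along any geometric sequence of ratio 2 is bounded by an absolute constant. Lemma S2 now gives $H^2\le C\epsilon^2$ for every design.

*Separation.* Only resets change $z$, so $\tilde{\mathcal G}z=(\epsilon d-z)/\psi$. This function has mean zero under $\tilde\nu$. Also $z-z/\psi=\epsilon i/\psi\ge0$. Hence
$$\tilde\nu z\ge\tilde\nu(z/\psi)=\epsilon d\,\tilde\nu(1/\psi)\ge2\epsilon d/3,$$
whereas $\nu z=0$. So $\tilde\theta-\theta\ge q(1)\epsilon d/3$.

Take the smallest $d\ge1$ with $C\epsilon^2\le1/(4n)$. Then $\epsilon\asymp n^{-1/2}$ and $d\asymp\log n$. ∎

### S4.3 Part (b)

Let $x=(z,v)\in\{1,\dots,d\}\times\{-1,1\}$, omitting $(1,1)$ and $(d,-1)$. At rate $d^2$, draw a uniform sign $v'$ and move to $(z+v',v')$, with $z+v'$ truncated to $\{1,\dots,d\}$. Put
$$\epsilon=1/(2d^2),\qquad\psi=1+\epsilon v,\qquad b(1,x)=z/d.$$
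Then $\nu\psi=1$ and $\mathcal G\psi=-v/2$.

*Assumption 1.* Under $\tilde{\mathcal G}$, draws occur at rate $d^2/\psi$, and $v'$ has mean $\epsilon$. At the draw times, $z$ is a birth–death chain with invariant law $p(z)\propto e^{\alpha z}$, where $\alpha=\log\{(1+\epsilon)/(1-\epsilon)\}\asymp d^{-2}$.

Let $\nu^e$ be the law of $(z,v)$ after one draw from $z\sim p$. Then $\tilde\nu\propto\psi\nu^e$. The same description with $\epsilon=0$ gives $\nu$. Since $e^{\alpha d}\le C$, we have $\tilde\nu\le C\nu$.

The unbiased walk reaches $(d,1)$ in at most $d(d-1)$ draws on average. By monotone coupling, the biased walk needs no more. Thus $|h_1|\le2$ in both systems.

*Separation.* For $0\le\alpha'\le\alpha$, the law proportional to $e^{\alpha'z}$ is bounded below by a constant multiple of the uniform law. Its variance is therefore at least $cd^2$. That variance is the derivative of its mean in $\alpha'$, so $\nu^eb-\nu b\ge c\alpha d\ge c'/d$. Also $|\tilde\nu b-\nu^eb|\le C\epsilon$. For large $d$, it follows that $\tilde\theta-\theta\ge c\sqrt\epsilon$.

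*Distance.* We have $\|\psi-1\|=\epsilon$ and $|Q_t\psi-\psi|=\epsilon(1-e^{-d^2t})\le\min(t,\epsilon)$. Lemma S2 gives
$$H^2\le C\epsilon^2+C\,E\min(T,\epsilon^2/T).$$
Split the expectation over $T\le\epsilon$, the dyadic intervals between $\epsilon$ and 1, and $T>1$. This gives $H^2\le C\epsilon^{1+\beta}$ for $\beta<1$, and $H^2\le C\epsilon^2\log(1/\epsilon)$ for $\beta=1$, where $C$ depends on $c_0$ and $\beta$.

Take the smallest $d$ for which this bound is at most $1/(4n)$. Then $\epsilon\asymp n^{-1/(1+\beta)}$ in the first case and $\epsilon\asymp(n\log n)^{-1/2}$ in the second. ∎

### S4.4 Part (c)

Let $x\in\mathbb Z_3$, $\zeta=2m-1$ and $s\ge2$. Put $\psi(0)=1+1/s$ and $\psi(1)=\psi(2)=1$. Define an antisymmetric matrix $\Phi$, with row sums $\varphi$, by
$$\Phi(x,x+1)=\frac{s}{\psi(x)+\psi(x+1)},\qquad\varphi(x)=\sum_y\Phi(x,y).$$
Then $|\Phi|\le s/2$ and $|\varphi|\le1/4$. Let
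$$\lambda_0(x)=2+\frac{s\sum_y\{\psi(y)-\psi(x)\}}{2\psi(x)}\in[1,5/2].$$

In the system $\Sigma^\pm$, $X$ jumps from $x$ to $y\ne x$ at rate $s\pm\zeta\Phi(x,y)$. The target switches at rate $\lambda_0(x)\mp\zeta\varphi(x)$. In both systems,
$$b=\tfrac12+\tfrac12\zeta(\mathbb 1\{x=2\}-\mathbb 1\{x=1\}).$$

The generators are $\mathcal S\pm\mathcal A$, where $\mathcal S$ is a symmetric generator and $\mathcal A$ is antisymmetric with zero row sums. Both stationary laws are therefore uniform on the six states. All jump rates of $X$ are at least $s/2$, so Assumption 1 holds with $\Lambda=6$.

*Distance.* Put $\chi(m,x)=\zeta\psi(x)$. The choice of $\lambda_0$ gives $\mathcal S\chi=-4\chi$, and
$$\mathcal A\chi(m,x)=\sum_y\Phi(x,y)\{\psi(x)+\psi(y)\}=s-s=0.$$
So the two generators agree on the span of $1$ and $\chi$, and both preserve its orthogonal complement.

As a quadratic form, $-\mathcal S$ dominates its part without switches. That part has eigenvalues $0,0,3s,3s,3s,3s$. Since $3s>4$, the eigenvalues of $-\mathcal S$ on the complement are at least $3s$. As $\mathcal A$ is antisymmetric, both semigroups have Euclidean operator norm at most $e^{-3st}$ there.

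Corresponding rows of the two transition matrices are thus within $\sqrt6\,e^{-3st}$ in total variation. The laws of the whole sample are within $3nVe^{-3s\Delta}$. This is at most $1/2$ for
$$s=\max\{2,\ \log(6nV)/(3\Delta)\}.$$

*Separation.* Put $a=1/(2+1/s)$. The chain with rates $s+\Phi(x,y)$ has invariant law proportional to
$$(3+a-a^2,\ \ 2+2a+a^2,\ \ 4-2a+a^2).$$
Its mass at 2 exceeds its mass at 1 by
$$\delta=\frac{2-4a}{9+a+a^2}\ge\frac1{15s}.$$
Changing the sign of $\Phi$ exchanges the states 1 and 2. Hence $u^\pm(m)=(1\pm\delta)/2$ for both $m$, and $\theta^+-\theta^-=\delta$. The two-point bound gives error at least $1/(60s)$, which is the stated quantity. ∎
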